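# Exact minimax rates for the conditional tail copula under extreme-value dependence, uniformly in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel estimator of the conditional tail copula has a standard deviation of order $(nh^p\alpha)^{-1/2}$, where $h$ is a bandwidth and $\alpha$ is the fraction of the data treated as extreme. We determine how far this can be improved when the $d$ responses have a conditional extreme-value copula. The tail copula is assumed to be $\beta$-Hölder, $\beta\le1$, in a $p$-dimensional covariate whose density is bounded below. The rest of the dependence may vary arbitrarily with the covariate. With known margins, the pointwise minimax rate is $n^{-\beta/(2\beta+p)}$ for $d=2$, and
$$\big(n^{-1}\ln n\,\min(\sqrt d,\ln n)\big)^{\beta/(2\beta+p)}$$
for every $d\ge3$, with constants free of $d$. The rate is unchanged if the margins are unknown but Hölder of a higher order and $\ln d=n^{o(1)}$.

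**AMS Subject Classifications:** 62G05, 62G32, 62C20.

**Keywords:** Tail copula, Covariate, Minimax lower bound, Approximate inclusion-exclusion.

## 1 Introduction

A flood reaching every gauge of a river basin, or a crash hitting every asset of a portfolio, is an event where all the components of a random vector are large together. Its probability often depends on a covariate. Let $(X,Y)\in[0,1]^p\times\mathbb R^d$, $d\ge 2$, and suppose that the distribution function $F_i(\cdot|x)$ of $Y_i$ given $X=x$ is continuous. Such events are described by the conditional tail copula
$$\Lambda(y|x)=\lim_{\alpha\to0^+}\alpha^{-1}\,\mathbb P\{F_i(Y_i|x)\ge1-\alpha y_i\ \ \forall i\mid X=x\},\qquad y\in(0,\infty)^d .$$

Gardes and Girard [7] estimate $\Lambda(y|x)$ by kernel smoothing of the joint exceedances at level $\alpha$. Their leading example is the conditional extreme-value copula. Writing $E_i=-\ln F_i(Y_i|X)$, this model is
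$$\mathbb P(E>v\mid X=x)=\exp\{-\ell(v|x)\},\qquad v\in[0,\infty)^d,\tag{1}$$
where inequalities are componentwise and $\ell(\cdot|x)$ is a stable tail dependence function. This means that it equals one at each canonical basis vector $e_i$ and has the form
$$\xi_\nu(v):=\int\max_i(v_i/\omega_i)\,\nu(d\omega)\tag{2}$$
for a finite measure $\nu$, which by scaling can be taken on $\Omega=[1/2,\infty]^d$. If $y_I$ denotes $y$ with its coordinates outside $I$ set to zero, then
$$\Lambda(y|x)=\sum_{I\subset\{1,\dots,d\}}(-1)^{|I|+1}\ell(y_I|x).\tag{3}$$

In this model, thresholding creates a bias of order $\alpha$. Suppose that the margins are known and that $\Lambda(y|\cdot)$ is $\beta$-Hölder. The errors $\alpha$, $h^\beta$ and $(nh^p\alpha)^{-1/2}$ in [7, Theorem 1] then balance at $n^{-\beta/(3\beta+p)}$, with a polynomially small $\alpha$. We ask how large a fraction of the data an arbitrary estimator can effectively use.

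Without covariates, optimal rates for bivariate tail dependence under second-order conditions go back to [3]. Extreme-value copulas of any fixed dimension are estimated in [8], and [1] treats large collections of low-dimensional margins. With covariates, local estimators of $\ell$ and of the Pickands function are studied in [4, 5], and a bias correction is proposed in [6]. These last three works keep $d$ fixed and assume that the whole dependence structure is smooth in $x$. Using them through (3) requires $2^d$ terms, none of which need be smooth when their sum is. We know of no published lower bound for model (1) under smoothness of $\Lambda$ alone.

We show that the best effective fraction is $1/V_{n,d}$, where
$$V_{n,2}=1,\qquad V_{n,d}=\ln n\,\min(\sqrt d,\ln n)\quad\text{for }d\ge3 .$$
The polynomial loss can thus be removed in every dimension. A logarithmic loss is unavoidable as soon as $d=3$. It grows like $\sqrt d$ and saturates at $d\approx\ln^2n$.

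The factor $\sqrt d$ is the one found in approximate inclusion-exclusion by Linial and Nisan [11], see also [13], and our construction starts from a polynomial of Špalek [15]. Building least favourable priors from polynomial approximation is an idea of [10], and randomizing a nuisance function over small cells is in the spirit of [14]. The main new step is Lemma 5. It shows that mixing over models with one and the same tail copula can almost perfectly imitate a change of tail copula.

The estimator is defined in Section 2 and the results are stated in Section 3. Section 4 illustrates the lower bound in dimension three, and Section 5 concludes. Proofs are given in Section 6 and in the Appendix.

## 2 Estimation of the conditional tail copula

Let $(X_j,Y_j)$, $j=1,\dots,n$, be independent copies of $(X,Y)$. Fix $x_0\in[0,1]^p$, $\underline y\in(0,1]$ and $y\in[\underline y,1]^d$. Each observation is converted into a pseudo-response $T$, and these are averaged locally.

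Put $Z_i=E_i/y_i$, with ordered values $Z^{[1]}\ge\dots\ge Z^{[d]}$. Then $\Lambda(y|x)$ is the conditional density of $Z^{[1]}$ at zero. With $\mathrm{Le}_r$ the Legendre polynomials, consider the boundary kernels
$$P_m(u)=\sum_{r<m}(2r+1)\mathrm{Le}_r(1-2u),\qquad w_{m,a}(t)=a^{-1}P_m(t/a)\,\mathbb I\{t\le a\},$$
and let $m_n=\lceil\ln n\rceil$. If $d>m_n^2$, we take $T=w_{m_n,1/10}(Z^{[1]})$.

If $3\le d\le m_n^2$, all the order statistics are used. Let $k_l=2^l\lceil\sqrt d\rceil$, and let $l^*$ be the smallest $l\ge1$ with $k_l\ge d$. With $\mathrm{Ch}_k$ the Chebyshev polynomials, set $f_{-1}=0$, $f_{l^*}(r)=\mathbb I\{r=0\}$ and
$$f_l(r)=\Big(1-\frac rd\Big)\left(\frac{1-\mathrm{Ch}_{k_l}(1-2r/d)}{2k_l^2\,r/d}\right)^2,\qquad0\le l<l^*.$$
These last functions are polynomials with $f_l(0)=1$. Let $u_l=f_l-f_{l-1}$ and $a=a_0m_n/k_0$, where $a_0$ is a small absolute constant fixed in the proof of Lemma 3. Then
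$$T=\sum_{l=0}^{l^*}\sum_{r=1}^d\{u_l(r-1)-u_l(r)\}\,w_{2^lm_n,\,a}(Z^{[r]}).\tag{4}$$

Let $\bar T_h$ be the mean of the $T_j$ such that $\|X_j-x_0\|\le h$ in the supremum norm, and zero if there are none. For $d\ge3$, the estimator $\tilde\Lambda_h(y|x_0)$ is the projection of $\bar T_h$ on $[0,1]$. For $d=2$, we take $T=\mathbb I\{Z^{[2]}>1\}$ and project $y_1+y_2+\ln\max(\bar T_h,e^{-2})$ instead. When the $F_i$ are replaced by $[0,1]$-valued estimators $\hat F_i$, the result is denoted by $\hat\Lambda_h(y|x_0)$.

## 3 Main results

Fix $\beta\in(0,1]$ and $L>0$. Let $\mathcal P_d$ be the set of distributions satisfying the following three conditions.

**H.1** Model (1) holds for every $x$, with $\ell$ measurable in $x$.

**H.2** The density of $X$ is at least $1/2$ on $[0,1]^p$.

**H.3** $|\Lambda(u|x)-\Lambda(u|x')|\le L\|x-x'\|^\beta$ for all $x,x'$ and all $u\in(0,1]^d$.

Define
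$$h_n=(V_{n,d}/n)^{1/(2\beta+p)},\qquad r_{n,d}=h_n^\beta .$$
The positive constants $c$, $C$ and $n_0$ below depend only on $(p,\beta,L,\underline y)$, and never on $d$. We begin with known margins.

**Theorem 1.** *Let $d\ge2$ and $n\ge n_0$.*

*(i) Every estimator $\Lambda_n^*$, even one that uses the true margins, satisfies*
$$\sup_{\mathcal P_d}\mathbb E|\Lambda_n^*-\Lambda(y|x_0)|\ge c\,r_{n,d}.$$
*This remains true on the subclass where $X$ is uniform, the conditional margins are uniform, and each $\ell(\cdot|x)$ is infinitely differentiable on $(0,\infty)^d$.*

*(ii) The estimator of Section 2 satisfies*
$$\sup_{\mathcal P_d}\mathbb E|\tilde\Lambda_{h_n}(y|x_0)-\Lambda(y|x_0)|\le C\,r_{n,d}.$$

Since $r_{n,d}=(nh_n^p/V_{n,d})^{-1/2}$, the quantity $1/V_{n,d}$ plays the role of $\alpha$.

The lower bound uses the freedom that **H.3** leaves to the dependence within subvectors. If the whole of $\ell$ is $\beta$-Hölder in $x$, estimating each term of (3) gives the rate $n^{-\beta/(2\beta+p)}$, but with a bound that is exponential in $d$. Part (ii) gives a dimension-free bound on that smaller class too.

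Unknown margins are handled through the following condition. The estimators $\hat F_i$ may be computed from the same sample.

**H.4** With probability at least $1-\delta_n$, one has $|\hat F_i(t|x)-F_i(t|x)|\le\delta_n$ for all $i$, all $t$ and all $x$ with $\|x-x_0\|\le h_n$.

**Theorem 2.** *Under **H.1**–**H.4**, for all $d\ge2$ and $n\ge n_0$,*
$$\mathbb E|\hat\Lambda_{h_n}(y|x_0)-\Lambda(y|x_0)|\le C\,(r_{n,d}+\delta_n\ln^5n).$$

As in [7, Theorem 2(ii)], margins that are estimated fast enough cost nothing.

**Corollary 1.** *Let $\beta<s\le1$ and $\ln d=n^{o(1)}$. Consider the distributions in $\mathcal P_d$ such that $|F_i(t|x)-F_i(t|x')|\le L\|x-x'\|^s$ for all $i,t,x,x'$. On this class, with unknown margins, the minimax risk is of exact order $r_{n,d}$ as $n\to\infty$.*

The obstruction is present even when the tail copula does not vary at all.

**Corollary 2.** *On the subclass of $\mathcal P_d$ where $\Lambda(\cdot|x)$ does not depend on $x$, the minimax risk with known margins lies between $c(V_{n,d}/n)^{1/2}$ and $C(V_{n,d}/n)^{1/2}$ for $n\ge n_0$. The rate $n^{-1/2}$ is therefore attainable if and only if $d=2$.*

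## 4 Illustration in dimension three

This section explains the lower bound informally and is not used in the proofs. Write $v=(v_*,v_0,v_1)$ and
$$\varphi(v)=\max(2v_*,v_0)+v_0-2\max(v_*,v_0)=\int_0^\infty\mathbb I\{v_0<s\le2\min(v_*,v_0)\}\,ds.\tag{5}$$
The tail copula changes if one adds to $\ell$ a small multiple of
$$\varphi(v)\int_0^\infty\mathbb I\{t\le v_0<2t,\ t\le v_1<2t\}\,\frac{dt}t .$$
By (3), it does not change if one adds a function of $(v_*,v_0)$ and a function of $(v_0,v_1)$. When these two functions are random, however, averaging $e^{-\ell}$ creates their products.

Such products reproduce the display above with $1/t$ replaced by $(1-q(t))/t$. Here $q$ is a combination of exponentials with bounded rates and $q(0)=1$. The statistician then sees only the remainder $q$, and with about $\ln n$ exponentials one can make $\int q^2$ of order $1/\ln n$. In dimension $d$, rates up to $\sqrt d$ become available. In dimension two, (3) leaves no nonlinear perturbation to mix over.

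## 5 Conclusion

Under conditional extreme-value dependence, the fraction of the data that carries information on the tail copula is of exact order $1/V_{n,d}$, and hence never of smaller order than $1/\ln^2n$. Two questions are left open. If the margins are unknown and exactly as smooth as $\Lambda$, our bounds differ by powers of $\ln n$ and $\ln d$. If the whole of $\ell$ is smooth in $x$ and $d$ grows, we do not know the exact logarithmic factor.

## 6 Proofs

### 6.1 Preliminary results

In this subsection and in the Appendix, all constants are absolute. The first lemma gathers classical facts.

**Lemma 1.** *On $[0,1]$, $|P_m|\le P_m(0)=\int_0^1P_m^2=m^2$, and the absolute values of the coefficients of $P_m$ sum to at most $C^m$. The kernel $w=w_{m,a}$ has total variation at most $Cm^3/a$. For smooth $F$,*
$$\Big|\int_0^a wF'-F'(0)\Big|\le\frac{m\,a^m}{m!}\sup_{[0,a]}|F^{(m+1)}|.\tag{6}$$
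*If $\mathbb P(U\le t)\le rt$ for all $t\ge0$, then $\mathbb Ew^2(U)\le Crm^2/a$.*

**Proof of Lemma 1 –** By orthogonality, $\int_0^1P_mQ=Q(0)$ whenever $\deg Q<m$. Together with $|\mathrm{Le}_r|\le1$ and the explicit coefficients of $\mathrm{Le}_r$, this gives the first assertions, and Taylor's formula gives (6).

Moreover, $P_m(u)/m$ is the Jacobi polynomial $P^{(1,0)}_{m-1}(1-2u)$, so that
$$|P_m(u)|\le C\{m+\min(m^2,m^{1/2}u^{-3/4})\},$$
see [16, (4.5.3) and Theorem 7.32.2]. Hence $w^2$ has a nonincreasing majorant with integral at most $Cm^2/a$, which proves the last claim. ∎

The next lemma is the source of the dimension-free bound. It explores the Poisson points one coordinate at a time, as is done for simulation in [2].

**Lemma 2.** *Let $\ell$ be a stable tail dependence function and $y\in(0,1]^d$. Then $\Gamma(z)=\sum_I(-1)^{|I|}e^{-z\ell(y_I)}$ satisfies $|\Gamma(z)|\le1$ for all complex $z$ with $|z|\le2/5$.*

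**Proof of Lemma 2 –** Let $\ell=\xi_\nu$. Let $\mu$ be the image of $\nu(d\omega)ds$ under $(\omega,s)\mapsto\{i:y_i/\omega_i>s\}$, $s>0$, restricted to nonempty sets. Then $\ell(y_I)=\mu\{A:A\cap I\ne\emptyset\}$ and $\mu\{A\ni i\}\le1$ for all $i$.

For any $\mu$ with this last property and any $R\subset\{1,\dots,d\}$, put
$$\Gamma_{\mu,R}(z)=\sum_{I\subset R}(-1)^{|I|}e^{-z\mu\{A:\,A\cap I\ne\emptyset\}}.$$
For $z\ge0$, this is the probability that a Poisson process of sets with intensity $z\mu$ covers $R$. We bound it by induction on $|R|$, starting from $\Gamma_{\mu,\emptyset}=1$.

Pick $i\in R$ and let $\mu_1$ be the restriction of $\mu$ to the sets containing $i$. Conditioning on these sets gives
$$\Gamma_{\mu,R}(z)=e^{-z\|\mu_1\|}\sum_{r\ge1}\frac{z^r}{r!}\int\Gamma_{\mu-\mu_1,\,R\setminus(A_1\cup\dots\cup A_r)}(z)\,\mu_1(dA_1)\cdots\mu_1(dA_r).$$
Both sides are entire, so the identity holds for complex $z$. For $|z|\le2/5$, the induction hypothesis yields $|\Gamma_{\mu,R}(z)|\le e^{|z|}(e^{|z|}-1)\le1$. ∎

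**Lemma 3.** *Under **H.1**, for $d\ge3$ and $n\ge3$,*
$$|\mathbb E(T|X=x)-\Lambda(y|x)|\le C/n\quad\text{and}\quad\mathbb E(T^2|X=x)\le CV_{n,d}.$$

**Proof of Lemma 3 –** We work given $X=x$. The distribution function of $Z^{[1]}$ is $\Gamma$, and $\Gamma'(0)=\Lambda(y|x)$ by (3). Markov's inequality gives
$$\mathbb P(Z^{[r]}\le t)\le\frac{d\,t}{d-r+1}\le rt.\tag{7}$$

Suppose first that $d>m_n^2$. By Lemma 2 and Cauchy's inequalities, $|\Gamma^{(m+1)}|\le(m+1)!\,(10/3)^{m+1}$ on $[0,1/10]$. Lemma 1 then bounds the bias by $Cm_n^23^{-m_n}\le C/n$ and the second moment by $Cm_n^2$.

Suppose now that $d\le m_n^2$. Put $m_l=2^lm_n\ge k_l$ and $N(t)=\#\{i:Z_i>t\}$. Since $u_l(d)=0$,
$$u_l(N(t))=\sum_r\{u_l(r-1)-u_l(r)\}\,\mathbb I\{Z^{[r]}\le t\}.$$
The $l$-th term of (4) therefore has mean $\int w_{m_l,a}\Gamma_l'$, where $\Gamma_l(t)=\mathbb Eu_l(N(t))$ and $\sum_l\Gamma_l=\Gamma$. By Newton's formula, with $\Delta$ the forward difference,
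$$\Gamma_l(t)=\sum_{|I|\le2k_l}\Delta^{|I|}u_l(0)\,e^{-t\ell(y_I)}.\tag{8}$$

For $l<l^*$, the polynomial $z\mapsto f_l(zd)$ has degree at most $2k_l$ and is bounded by one on $[0,1]$. It is thus bounded by $C^{k_l}$ on the disc $|z|\le2$, and Cauchy's inequalities give $\binom dr|\Delta^rf_l(0)|\le C^{k_l}$. For $f_{l^*}$, these quantities sum to $2^d\le2^{k_{l^*}}$. Hence the absolute coefficients in (8) sum to at most $C^{k_l}$.

Since $\ell(y_I)\le|I|$ and $ak_l=a_0m_l$, inequality (6) bounds the $l$-th bias by $2m_l^2(2eCa_0)^{m_l}$. For $a_0$ small enough this is at most $e^{-m_l}$, and the sum over $l$ is at most $C/n$.

Finally, $|f_l(r)|\le16^{-l}r^{-2}$ for $r\ge1$, so that $\sum_r\sqrt r\,|u_l(r-1)-u_l(r)|\le C16^{-l}$. By Lemma 1, (7) and Minkowski's inequality,
$$(\mathbb ET^2)^{1/2}\le C\sum_l16^{-l}m_l\,a^{-1/2}\le C(m_n\sqrt d)^{1/2}.\qquad∎$$

We turn to the lower bound. For a power series $A(z)=\sum A_rz^r$, let $\|A\|_1=\sum|A_r|$. The following lemma puts the polynomial of [15] in a factorized form.

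**Lemma 4.** *For every integer $D\ge1$, there exist an integer $k\in[c\sqrt D,\sqrt D]$ and a polynomial*
$$A(z)=\sum_sb_s\,z^{s_0}\prod_{l=1}^k(z^{s_l}-1)$$
*such that $A(0)\ge1/2$, $\|A\|_1\le C$ and $\sum_s|b_s|\le C^k$. The sum is over integers $s_0\ge0$ and $s_1,\dots,s_k\ge1$ with $s_0+\dots+s_k\le D$.*

**Proof of Lemma 4 –** Let $k\ge1$ and $\mathcal S=\{0,2\}\cup\{1,4,\dots,k^2\}$. Let $\tilde A(z)=\sum_{r\in\mathcal S}\tilde A_rz^r$, with $\tilde A_r$ proportional to $\prod_{r'\in\mathcal S\setminus\{r\}}(r-r')^{-1}$ and $\tilde A_0=1$. These are the weights of a divided difference on $k+2$ nodes, so $(1-z)^k$ divides $\tilde A$. Moreover,
$$|\tilde A_2|=\prod_{i\le k}\frac{i^2}{|i^2-2|},\qquad|\tilde A_{i^2}|=\frac4{|i^2-2|}\,\frac{k!^2}{(k-i)!(k+i)!}\quad(1\le i\le k),$$
whence $\|\tilde A\|_1\le C$.

Let $s_1,\dots,s_k$ be independent geometric variables on $\{1,2,\dots\}$ with mean $2k$. Then
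$$\tilde A(z)=B(z)\,\mathbb E\prod_{l=1}^k(1-z^{s_l}),\qquad\text{where }B(z)=\tilde A(z)\Big(1+\frac z{2k(1-z)}\Big)^k .$$
The function $B$ is a polynomial of degree at most $2k^2$, and its second factor is a series with nonnegative coefficients. Evaluating that factor at $z_0=1-1/(2k)$ gives $\|B\|_1\le Cz_0^{-2k^2}2^k\le C8^k$.

Define $A$ by restricting the expectation to the event $s_1+\dots+s_k\le C_1k^2$, with $C_1$ an integer. By Chernoff's bound, the complement has probability at most $e^{k-C_1k/4}$. Thus $\|A-\tilde A\|_1\le C16^ke^{k-C_1k/4}\le1/2$ for $C_1$ large enough.

It remains to take $k=\lfloor(D/(C_1+2))^{1/2}\rfloor$. If this is zero, take $k=1$ and $A(z)=1-z$. ∎

Some notation is needed. If $F(v)=\mu\{\omega>v\}$ is the survival function of a finite signed measure $\mu$ on $(0,\infty]^d$, let $\|F\|$ be the total variation norm $\|\mu\|$. Products of survival functions correspond to componentwise minima, so $\|FF'\|\le\|F\|\|F'\|$. With $M_B(v)=\max_{i\in B}v_i$ and $M_\emptyset=0$, one has $\|\mathbb I\{M_B<s\}\|=1$ for $s>0$.

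We also use (2) for signed measures on $\Omega$. If $\nu$ has total mass zero and survival function $F$, then
$$\xi_\nu(v)=-\int_0^\infty F(v/t)\,dt.\tag{9}$$
If $\nu\ge0$, we call $\xi_\nu$ an *exponent*. Then $e^{-\xi_\nu}$ is the survival function of $\min_jt_j\omega_j$, where $(t_j,\omega_j)$ is a Poisson process with intensity $dt\,\nu(d\omega)$. This law is denoted by $P_{\xi_\nu}$. Finally, $\Lambda_\xi$ is the right-hand side of (3) with $\xi$ in place of $\ell$. For $\xi=\xi_\nu$ it equals $\int\min_i(y_i/\omega_i)\,d\nu$, and it vanishes if $\xi$ does not depend on some coordinate.

We now work in dimension $D+2$, with $v=(v_*,v_0,v_1,\dots,v_D)$, $M=\max(v_0,\dots,v_D)$ and $M^*=\max(M,v_*)$. With $A$ and $k$ as in Lemma 4, put
$$G(v)=\mathbb I\{1\le v_0<2\}\sum_{R\subset\{1,\dots,D\}}A_{|R|}\binom D{|R|}^{-1}\mathbb I\{M_R<2,\ M_{\{1,\dots,D\}\setminus R}<1\}.$$
Where $G\ne0$, the integral in (5) can be restricted to $s\in[1,4]$. Hence $\varphi G$ is the survival function of a signed measure on $\Omega$ with total mass zero and norm at most $24\|A\|_1$. Let $\nu_0$ have survival function $c_0\varphi G$, where $c_0>0$ is an absolute constant such that $\|\nu_0\|\le1/8$, and put $\psi=\xi_{\nu_0}$.

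By (9), $\psi(e_i)=0$ for all $i$. Moreover, $\varphi(\mathbf 1_I)=\mathbb I\{*,0\in I\}$, so that
$$\Lambda_\psi(\mathbf 1)=c_0\int_{1/2}^1\frac{dt}t\sum_RA_{|R|}\binom D{|R|}^{-1}\sum_{I\subset R}(-1)^{|I|}=c_0A(0)\ln2\ge c.\tag{10}$$
Also $|\Lambda_\psi|\le1/4$ on $(0,1]^{D+2}$.

For $0\le\eta\le1$, define the stable tail dependence function
$$\ell_\eta=\tfrac14M^*+\tfrac14M+\xi_{|\nu_0|+\eta\nu_0}+\sum_i\pi_iv_i .$$
The $\pi_i$ are determined by $\ell_\eta(e_i)=1$. They do not depend on $\eta$ and are at least $1/4$.

Call $\xi$ *neutral* if $\xi(e_i)=0$ for all $i$, $\Lambda_\xi=0$, and $\frac14M+\frac14\sum_iv_i+\xi$ is an exponent. In that case $\ell_\eta+\xi$ is a stable tail dependence function, with tail copula $\Lambda_{\ell_0}+\eta\Lambda_\psi$.

The next lemma is the key step. It is proved in the Appendix.

**Lemma 5.** *There exist $c_1,\epsilon_0>0$ such that the following holds whenever $0<\epsilon\le\epsilon_0$, $m=\lfloor c_1\ln(1/\epsilon)\rfloor$ and $D\le m^2$. There are a function $q$ with $|q|\le1$ and $\int_0^\infty q^2\le8/(km)$, and a signed measure $\sigma$ on neutral functions with total mass zero and $\|\sigma\|\le\epsilon^{-1/2}$, such that, for all $\eta\in[0,1]$,*
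$$\Big\|e^{-\ell_\eta}\Big(\int e^{-\xi}\sigma(d\xi)-W\Big)\Big\|\le\epsilon^{3/2},\qquad\text{where }W(v)=c_0\int_0^\infty(1-q(t))\,(\varphi G)(v/t)\,dt .$$

For $0\le\eta\le\epsilon$, let $\gamma=\eta\|\sigma_+\|=\eta\|\sigma_-\|\le\epsilon^{1/2}$, and consider the probability distributions
$$Q_0^\eta=(1-\gamma)P_{\ell_0}+\eta\int P_{\ell_0+\xi}\,\sigma_+(d\xi),\qquad Q_1^\eta=(1-\gamma)P_{\ell_\eta}+\eta\int P_{\ell_\eta+\xi}\,\sigma_-(d\xi).$$
All the components of the first mixture have tail copula $\Lambda_{\ell_0}$, and all those of the second have tail copula $\Lambda_{\ell_0}+\eta\Lambda_\psi$. Let $\mathcal H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 6.** *In the setting of Lemma 5, with $\epsilon_0$ small enough, $\mathcal H^2(Q_0^\eta,Q_1^\eta)\le C\epsilon^2/(km)$ for $0\le\eta\le\epsilon$.*

**Proof of Lemma 6 –** Let $\Theta$ be exponential with mean $4$. Given $\Theta$, let $(t_j,\omega_j)_{j\le N}$ be a Poisson process on $(0,2\Theta)\times\Omega$ with intensity $dt\,|\nu_0|(d\omega)$. The variable $N$ is geometric with mean at most one, so $\mathbb P(N=r)\le2^{-r}$. Put
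$$\varepsilon_j=\frac{d\nu_0}{d|\nu_0|}(\omega_j)\in\{-1,1\},\qquad\mathcal L=\prod_j(1+\eta\varepsilon_j).$$

For neutral $\xi$, let $E'$ be independent of the above, with exponent $\frac14M+\sum_i\pi_iv_i+\xi$, and let $E=\min(\Theta\mathbf 1,E',\min_jt_j\omega_j)$. Points with $t\ge2\Theta$ would not affect $E$, so $E$ has law $P_{\ell_0+\xi}$. Since $\nu_0(\Omega)=0$, its law under $\mathcal L\cdot\mathbb P$ is $P_{\ell_\eta+\xi}$. Therefore
$$\mathcal H^2(P_{\ell_0+\xi},P_{\ell_\eta+\xi})\le\mathbb E(\mathcal L-1)^2\le C\eta^2.\tag{11}$$
Let $Q'=(1-\gamma)P_{\ell_0}+\eta\int P_{\ell_\eta+\xi}\,\sigma_+(d\xi)$. By convexity and (11), $\mathcal H^2(Q_0^\eta,Q')\le C\gamma\eta^2\le C\epsilon^{5/2}$.

From now on take $\xi=0$, and put
$$U_1=\sum_j(1-q(t_j))\,\varepsilon_j\prod_{j'\ne j}(1+\eta\varepsilon_{j'}).$$
Mecke's formula [9, Theorem 4.1] states that $\mathbb E\sum_{z\in\Pi}f(z,\Pi\setminus z)=\int\mathbb Ef(z,\Pi)\,\lambda(dz)$ for a Poisson process $\Pi$ with intensity $\lambda$. Applied given $\Theta$ and $E'$, it yields
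$$\mathbb E[U_1\mathbb I\{E>v\}]=\mathbb E\Big[\mathcal L\,\mathbb I\{E>v\}\,c_0\int_0^{2\Theta}(1-q(t))(\varphi G)(v/t)\,dt\Big]=e^{-\ell_\eta(v)}W(v).$$
The last equality holds because $E>v$ forces $v_0<\Theta$, and then $G(v/t)=0$ for $t\ge2\Theta$.

Let $U=(1-\gamma)(\mathcal L-1)-\eta U_1$ and $f(E)=\mathbb E(U|E)$. By Lemma 5,
$$Q_1^\eta-Q'=(1-\gamma)(P_{\ell_\eta}-P_{\ell_0})-\eta\int P_{\ell_\eta+\xi}\,\sigma(d\xi)=f\cdot P_{\ell_0}+\mathcal R,\qquad\|\mathcal R\|\le\epsilon^{5/2}.$$
Expanding the products gives
$$\Big|U-\eta\sum_jq(t_j)\varepsilon_j\Big|\le C(\eta^2+\gamma\eta)N^2(1+\eta)^N .$$
Given $\Theta$, the sum $\sum_jq(t_j)\varepsilon_j$ is centered, with variance at most $\|\nu_0\|\int q^2\le1/(km)$. Hence $\mathbb EU^2\le2\epsilon^2/(km)+C\epsilon^3$.

If $a,b\ge0$ and $a-b=r_1+r_2$, then
$$(\sqrt a-\sqrt b)^2\le\min\{(a-b)^2/b,\,|a-b|\}\le4r_1^2/b+2|r_2|.$$
Since $Q'\ge P_{\ell_0}/2$, this gives $\mathcal H^2(Q',Q_1^\eta)\le8\,\mathbb EU^2+2\epsilon^{5/2}$. The triangle inequality and $km\le m^2\le C\epsilon^{-1/2}$ conclude the proof. ∎

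### 6.2 Proof of main results

**Proof of Theorem 1(i) –** Let $d\ge3$ and $\epsilon=c_2r_{n,d}$, with $c_2\le\min(1,L)$ to be chosen. Take $m$ as in Lemma 5 and $D=\min(d-2,m^2)$. For large $n$ one has $km\ge cV_{n,d}$, with $c$ independent of $c_2$.

We first pass from dimension $D+2$ and the point $\mathbf 1$ to dimension $d$ and the point $y$. Complete the vector $E$ with copies of its last coordinate. Then replace $E_i$ by $\min(y_iE_i/\underline y,N_i)$, where the $N_i$ are independent exponential variables with rates $1-\underline y/y_i$. This operation preserves model (1) and does not increase Hellinger distances. It turns $\Lambda_\psi$ into a function bounded by $1/4$ on $(0,1]^d$ and equal to $\underline y\Lambda_\psi(\mathbf 1)$ at $y$. We keep the same notation for the transformed laws, and set $Y_i=e^{-E_i}$.

Let $X$ be uniform and $\eta(x)=c_2(h_n^\beta-\|x-x_0\|^\beta)_+$. For $b\in\{0,1\}$, let $\mathbb Q_b$ be the law of $(X,E)$ when $E$ given $X=x$ has law $Q_b^{\eta(x)}$. The two conditional laws coincide where $\eta(x)=0$, so Lemma 6 gives
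$$\mathcal H^2(\mathbb Q_0^{\otimes n},\mathbb Q_1^{\otimes n})\le Cnh_n^p\epsilon^2/V_{n,d}=Cc_2^2 .$$
Choose $c_2$ so that the total variation distance between these products is at most $1/4$.

The laws $\mathbb Q_b$ need not satisfy **H.1**, so we realize them through priors. Partition $[0,1]^p$ into cubes of volume at most $n^{-3}$. On each cube, independently, draw a uniform variable $U$ and a function $\xi$. The law of $\xi$ is proportional to $\sigma_+$ if $b=0$ and to $\sigma_-$ if $b=1$. On that cube, set
$$\ell(\cdot|x)=\ell_{b\eta(x)}+\xi\,\mathbb I\{U\le\eta(x)\|\sigma_+\|\}.$$
Every realization has tail copula $\Lambda_{\ell_0}+b\eta(x)\Lambda_\psi$, and hence belongs to $\mathcal P_d$.

With probability at least $1-1/n$, the covariates lie in distinct cubes. The responses are then conditionally independent, with laws $Q_b^{\eta(X_j)}$. The marginal laws of the sample under the two priors are therefore within $1/4+2/n$ in total variation. The target is constant under each prior, and by (10) its two values differ by at least $c\epsilon$. Since the two laws overlap on a mass of at least $1/2$, one of the two Bayes risks is at least $c\epsilon/4$.

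For $d=2$, no mixing is needed. Take
$$32\,\nu_0=\delta_{(1,1)}-\delta_{(1,\infty)}-\delta_{(\infty,1)}+\delta_{(\infty,\infty)},\qquad\ell_\eta=\tfrac14\max(v_1,v_2)+\xi_{|\nu_0|+\eta\nu_0}+\sum_i\pi_iv_i .$$
Then $\Lambda_\psi(\mathbf 1)=1/32$, and (11), whose proof is unchanged, replaces Lemma 6.

It remains to make the models smooth. Let $J_1,\dots,J_d$ be independent, with mean one and a $C^\infty$ density supported in $[1-\delta,1+\delta]$. Replace each $\ell$ by $v\mapsto\mathbb E\ell(J_1v_1,\dots,J_dv_d)$, which is $C^\infty$ on $(0,\infty)^d$. Tail copulas are transformed in the same way, so **H.3** and the separation persist for small $\delta$.

In the Poisson representation, this divides each coordinate of each point by an independent copy of $J_i$. Each coordinatewise minimum is almost surely attained at a single point. Hence the total variation distance between the new law and that of $(E_i/J_i)_i$ tends to zero with $\delta$. Dividing by independent noise does not increase distances. For fixed $n$ and $d$, dominated convergence thus preserves the bound when $\delta$ is small enough. ∎

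**Proof of Theorem 1(ii) –** Let $d\ge3$. The number $N$ of covariates within $h_n$ of $x_0$ is binomial, with mean at least $nh_n^p/2$. Given the covariates, on $\{N>0\}$, Lemma 3 and **H.3** bound the risk by
$$Lh_n^\beta+C/n+C(V_{n,d}/N)^{1/2}.$$
The result follows from $\mathbb E(N^{-1}\mathbb I\{N>0\})\le2/\mathbb EN$ and $\mathbb P(N=0)\le1/\mathbb EN$.

For $d=2$, $T$ is a Bernoulli variable with conditional mean $\exp\{\Lambda(y|x)-y_1-y_2\}\in[e^{-2},1]$. The same argument applies, because the logarithm is Lipschitz on this interval. ∎

**Proof of Theorem 2 –** We may assume $\delta_n\le\underline y/20$. Up to an additive constant, $T$ is an integral of the indicators $\mathbb I\{Z^{[r]}\le t\}$ against a signed measure in $(r,t)$. By Lemma 1, the norm of this measure is at most $C\sum_l16^{-l}(2^lm_n)^3\le Cm_n^3$.

Work on the event in **H.4**, and suppose that estimating the margins changes one of these indicators. Then $|F_i(Y_i|X)-e^{-y_it}|\le\delta_n$ for some $i$. If $d\le m_n^2$, this has probability at most $2m_n^2\delta_n$ given $X$.

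If $d>m_n^2$, only $r=1$ and $t\le1/10$ occur, and a change implies $|Z^{[1]}-t|\le2\delta_n/\underline y$. This has conditional probability at most $C\delta_n$, since Lemma 2 gives $\Gamma'\le5$ on $[0,1/5]$.

In both cases, the change in $T_j$ is bounded by a function of $(X_j,Y_j)$ alone, whose mean given $X_j$ is at most $Cm_n^5\delta_n$. The complement of the event in **H.4** contributes at most $\delta_n$ to the risk, and Theorem 1(ii) concludes the proof. ∎

**Proof of Corollary 1 –** The lower bound is Theorem 1(i). For the upper bound, partition $[0,1]^p$ into cubes with side of order $(\ln(nd)/n)^{1/(2s+p)}$. Let $\hat F_i(\cdot|x)$ be the empirical distribution function on the cube containing $x$.

For a sample of size $N$, the uniform error of an empirical distribution function exceeds $u$ with probability at most $2e^{-2Nu^2}$ [12]. Together with Chernoff's bound for the cube counts and a union bound, this gives **H.4** with $\delta_n$ of order $(\ln(nd)/n)^{s/(2s+p)}$. Then $\delta_n\ln^5n=o(r_{n,d})$, and Theorem 2 applies. ∎

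**Proof of Corollary 2 –** Repeat the proof of Theorem 1, with $\eta(x)=\epsilon=c_2(V_{n,d}/n)^{1/2}$ for all $x$ in part (i), and with $h=1$ in part (ii). ∎

## References

[1] Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

[2] Dombry, C., Engelke, S. and Oesting, M. (2016). Exact simulation of max-stable processes. *Biometrika*, **103**, 303–317.

[3] Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *Journal of Multivariate Analysis*, **64**, 25–47.

[4] Escobar-Bach, M., Goegebeur, Y. and Guillou, A. (2018). Local estimation of the conditional stable tail dependence function. *Scandinavian Journal of Statistics*, **45**, 590–617.

[5] Escobar-Bach, M., Goegebeur, Y. and Guillou, A. (2018). Local robust estimation of the Pickands dependence function. *The Annals of Statistics*, **46**, 2806–2843.

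[6] Escobar-Bach, M., Goegebeur, Y. and Guillou, A. (2020). Bias correction in conditional multivariate extremes. *Electronic Journal of Statistics*, **14**, 1773–1795.

[7] Gardes, L. and Girard, S. (2015). Nonparametric estimation of the conditional tail copula. *Journal of Multivariate Analysis*, **137**, 1–16.

[8] Gudendorf, G. and Segers, J. (2011). Nonparametric estimation of an extreme-value copula in arbitrary dimensions. *Journal of Multivariate Analysis*, **102**, 37–47.

[9] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

[10] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

[11] Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica*, **10**, 349–365.

[12] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, **18**, 1269–1283.

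[13] Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, **4**, 301–313.

[14] Robins, J.M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, **16**, 285–319.

[15] Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

[16] Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

## Appendix

**Proof of Lemma 5 –** Recall that $k\le m$ and $D\le Ck^2$.

*Step 1: the function $q$.* Let $K=k/8$ and $q_0(t)=m^{-2}zP_m(1-z)$, where $z=e^{-Kt/m}$. By Lemma 1, $q_0(0)=1$, $|q_0|\le1$ and $\int_0^\infty q_0^2\le1/(Km)$. The function $q_0$ is a combination of the exponentials $e^{-lKt/m}$, $1\le l\le m$. Its coefficients sum to one, and their absolute values sum to at most $C^m$. Therefore
$$\frac{1-q_0(t)}t=\int_0^Kb(\kappa)e^{-\kappa t}d\kappa\qquad\text{with }|b|\le C^m .$$

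Let $\chi$ be the convolution of the uniform density on $[1,3/2]$ with $k+3$ uniform densities on $[0,1/(2k+6)]$. It is supported in $[1,2]$, is of class $C^{k+2}$, and satisfies $|\chi^{(r)}|\le2(16k)^r$ for $r\le k+2$. Put $q(t)=\int q_0(ut)\chi(u)\,du$. By Jensen's inequality, $q$ satisfies the required bounds. Since $\varphi$ is homogeneous,
$$W(v)=c_0\,\varphi(v)\int_0^Kb(\kappa)\int_0^\infty\!\!\int_1^2u\chi(u)\,e^{-\kappa ut}\,G(v/t)\,du\,dt\,d\kappa.\tag{12}$$

*Step 2: factorization of $G$.* For a partition $\iota=(R_0,\dots,R_k,R')$ of $\{1,\dots,D\}$, with $R_0$ and $R'$ possibly empty, let
$$G_\iota=\mathbb I\{1\le v_0<2\}\;\mathbb I\{M_{R_0}<2,\ M_{R'}<1\}\prod_{l=1}^k\big(\mathbb I\{M_{R_l}<2\}-\mathbb I\{M_{R_l}<1\}\big).$$
Expand the product and average over the partitions with $|R_l|=s_l$ for all $l$. The result is the function $G$ built from the polynomial $z^{s_0}\prod_l(z^{s_l}-1)$. By Lemma 4, $G=\sum_\iota b_\iota G_\iota$ with $\sum_\iota|b_\iota|\le C^k$.

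Put $B_0=\{0\}\cup R_0\cup R'$, $B_l=R_l$ for $l\ge1$, and
$$\rho_\iota=\frac1k\Big(\sum_{l=0}^kM_{B_l}-M\Big).$$
This function vanishes at each $e_i$ and does not depend on $v_*$. Hence $\theta\rho_\iota$ is neutral for $0\le\theta\le k/4$. This long range of $\theta$ is the source of the factor $\sqrt d$.

Where $G_\iota\ne0$, all the $M_{B_l}$ lie in $[1,2)$, and so do $M$ and $\rho_\iota$. In the term of (12) indexed by $\iota$, substitute $u=\tau\rho_\iota(v/t)$, so that $ut=\tau\rho_\iota(v)$. With $g_\tau(r)=\tau r^2\chi(\tau r)$, this gives
$$W=c_0\sum_\iota b_\iota\int_0^K\!\!\int_{1/2}^2b(\kappa)\,\varphi\,\Psi_{\iota,\tau}\,e^{-\kappa\tau\rho_\iota}\,d\tau\,d\kappa,\qquad\Psi_{\iota,\tau}(v)=\int_0^\infty\big(G_\iota\,g_\tau(\rho_\iota)\big)(v/t)\,dt.\tag{13}$$
Note that $\kappa\tau\le k/4$.

*Step 3: the size of $\Psi_{\iota,\tau}$.* Let $F(z_0,\dots,z_{k+1})=g_\tau((z_0+\dots+z_k-z_{k+1})/k)$. Since $|g_\tau^{(r)}|\le C(Ck)^r$ for $r\le k+2$, the mixed derivative of $F$ in any set $J$ of distinct variables satisfies $|\partial_JF|\le C^{1+|J|}$. On $[1,2]^{k+2}$,
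$$F(z)=\sum_J(-1)^{|J|}\int_{[1,2]^J}\partial_JF(s_J,2_{J^c})\prod_{l\in J}\mathbb I\{z_l<s_l\}\,ds_J .$$
Substitute $z=(M_{B_0},\dots,M_{B_k},M)$ and multiply by $G_\iota$, whose norm is at most $2^{k+1}$. This shows that $G_\iota\,g_\tau(\rho_\iota)$ is the survival function of a signed measure on $\Omega\cap\{\omega_*=\infty\}$ with norm at most $C^k$. Its total mass is zero, because $G_\iota(0)=0$.

By (9), $\Psi_{\iota,\tau}=\xi_\nu$ for a measure $\nu$ with these same properties. Moreover, $\Psi_{\iota,\tau}(e_i)=0$, because $G_\iota$ vanishes on the axes. Similarly, by (5), $\varphi=\xi_\nu$ for a measure $\nu$ on $\Omega\cap\{\omega_1=\infty\}$ with $\|\nu\|\le4$, and $\varphi(e_i)=0$.

Call $\zeta$ *elementary* if $\zeta=\xi_\nu-\sum_i\xi_\nu(e_i)v_i$, where $\nu\ge0$ is carried by a set $\{\omega_{i_0}=\infty\}$ and has mass at most $1/(2D+5)$. Then $\zeta(e_i)=0$, $\Lambda_\zeta=0$, and $\zeta=\xi_{\nu'}$ with $\|\nu'\|\le1$. Splitting the measures into positive and negative parts, each of $\varphi$ and $\Psi_{\iota,\tau}$ is a difference of two elementary functions, multiplied by a factor of at most $C^k$. Thus (13) can be written as
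$$W=\int\zeta_1\zeta_2\,e^{-\theta\rho_\iota}\,d\lambda,\qquad\|\lambda\|\le C^m,\tag{14}$$
where $\lambda$ is a signed measure on quadruples $(\zeta_1,\zeta_2,\theta,\iota)$ with $\zeta_1,\zeta_2$ elementary and $0\le\theta\le k/4$.

*Step 4: from products to mixtures.* On the set $\{M^*<s\}$, a function $\xi_{\nu'}$ coincides with $\int\!\int_0^{2s}(1-\mathbb I\{t\omega>v\})\,dt\,\nu'(d\omega)$, whose norm is at most $4s\|\nu'\|$. Also, $e^{-M^*/4}=\mathbb E\,\mathbb I\{M^*<\Theta\}$ with $\Theta$ exponential of mean $4$. For elementary functions, this gives
$$\|e^{-M^*/4}\zeta_1\cdots\zeta_r\|\le\mathbb E(4\Theta)^r=16^r\,r!.\tag{15}$$

Let $\Phi(z)=\sum_{r=1}^{14}(1-e^{-z})^r/r$, so that $\Phi(z)=z+O(z^{15})$. The Taylor series of $\Phi(z_1)\Phi(z_2)-z_1z_2$ starts at total degree $16$, and its absolute coefficients of degree $r$ sum to at most $C28^r/r!$. With $\delta=\epsilon^{1/8}$ small enough, (15) yields
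$$\big\|e^{-M^*/4}\{\delta^{-2}\Phi(\delta\zeta_1)\Phi(\delta\zeta_2)-\zeta_1\zeta_2\}\big\|\le C\delta^{-2}\sum_{r\ge16}(448\,\delta)^r\le C\delta^{14}.\tag{16}$$

In (14), replace $\zeta_1\zeta_2$ by $\delta^{-2}\Phi(\delta\zeta_1)\Phi(\delta\zeta_2)$ and expand into exponentials. The result has the form $\int e^{-\xi}\sigma(d\xi)$, where $\|\sigma\|\le C^m\delta^{-2}$ and $\sigma$ is carried by the functions
$$\xi=\theta\rho_\iota+\delta(i_1\zeta_1+i_2\zeta_2),\qquad0\le i_1,i_2\le14 .$$
These are neutral as soon as $28\delta\le1/4$. Evaluating at $v=0$ shows that $\sigma$ has total mass zero.

Finally, $\ell_\eta+\theta\rho_\iota-M^*/4$ is an exponent, so the corresponding survival function has norm one. By (14) and (16), the norm in the statement is at most $C^m\delta^{14}$. Choose $c_1$ so that $C^m\le\epsilon^{-1/4}$. Then $\|\sigma\|\le\epsilon^{-1/2}$ and $C^m\delta^{14}\le\epsilon^{3/2}$, which completes the proof. ∎
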